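# A Short Proof of the One-Bit Gap for the Gaussian Cognitive Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rini, Tuninetti and Devroye determined the capacity region of the two-user complex Gaussian cognitive interference channel to within one bit/s/Hz and to within a factor two, for all channel gains and powers. This paper gives a short, self-contained proof of that result. The cognitive message is placed between two layers of the primary message, and each layer is a point-to-point dirty paper code. No mutual covering, joint decoding or interference decoding is needed. The primary user loses no rate with respect to the outer bound. The cognitive user loses less than $\log(2-1/b^2)$ bits when the gain $b$ from the cognitive transmitter to the primary receiver exceeds one, and nothing otherwise. The coding lemma is proved directly with Poisson codebooks. We also use it to rederive the two exact capacity results of the same authors, in the parameter ranges they identified: the "primary decodes cognitive" regime and part of the S-channel.

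## I. Introduction

In the cognitive interference channel [2], two transmitter-receiver pairs share a medium. The *primary* transmitter knows only its own message, while the *cognitive* transmitter knows both messages in advance. The cognitive transmitter can therefore relay the primary message and pre-code against the interference which that message causes.

For the Gaussian channel, the main result of [1] valid for all parameters is an approximation of the capacity region to within one bit [1, Th. VI.1], complemented by a factor-two approximation [1, Th. VI.3]. Our purpose is to reduce its proof to three point-to-point rates and one algebraic identity.

### A. Past work

**Capacity results.** In "weak interference", capacity is achieved by relaying together with one dirty paper code [3], [4]. The "strong interference" outer bound is from [5]. In [1], that bound is shown to be tight in the "primary decodes cognitive" regime, and capacity is found for part of the S-channel. For the S-channel see also [6].

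**Constant gap results.** The proof in [1] starts from a general inner bound with eleven inequalities. It specializes this bound to a Marton-type scheme whose auxiliary variables imitate the channel outputs, and then tunes their artificial noises. Rini and Huppert [7, Th. 6.8] gave a second proof, the simplest we know of. It bins the cognitive codeword against the primary one, has the primary receiver decode both jointly, and compares the resulting four-constraint region with the outer bound.

**Coding techniques.** The ingredients used here are known.

- Dirty paper coding is due to Costa [8]. Its successive use is standard for broadcast channels [9], including those with known interference [10]. It was applied to the sum rate of symmetric $K$-user cognitive channels in [11].
- Sending a private layer below the noise level of the other receiver is the idea of Etkin, Tse and Wang [12].
- A primary layer sent only by the cognitive transmitter appears in [1], [13]. Such a layer, of power at most one and with the primary transmitter silent, gives a larger gap for some channels in [1, Th. F.4].
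- Our coding lemma follows the dithered lattice argument of [14], with the lattice replaced by a Poisson process as in [15]. Poisson codebooks for channels with state also appear in [16].

### B. Contributions

A) **We prove the one-bit and factor-two results for all channel parameters.** The additive gap comes from the encoding order *primary, cognitive, primary* and an explicit power for the last layer. Each receiver decodes only its own layers, each one separately. The gain from the primary transmitter to the cognitive receiver drops out of all the rates.

B) **The gap obtained is never larger than that of [1].** It affects only the cognitive rate, and it tends to zero at the boundary of "weak interference".

C) **We reprove the exact capacity results [1, Th. V.1 and Th. V.3], under their original conditions.** The first needs only successive decoding. The converse of the second needs neither the MIMO broadcast capacity region nor a vector extremal inequality.

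We do not claim a new general inner or outer bound. No result of [1] or [7] is used in the proofs.

### C. Organization

Section II fixes the model and lists the standard facts we use. Sections III and IV give the outer and inner bounds. Section V states the exact capacity results, which are proved in the Appendices. Section VI proves the main theorem, using only Sections II–IV. Section VII concludes the paper.

## II. Gaussian channel model and known results

### A. Notation

Logarithms are in base 2, $\mathcal C(x)=\log(1+x)$, and $[x]^+=\max\{x,0\}$. Signals are vectors in $\mathbb C^n$, where $n$ is the block length. *White noise* has i.i.d. proper complex Gaussian entries. A random vector $A$ *has power* $v$ if $\|A\|^2/n\to v$ in probability. The conditional entropy power is
$$\mathsf N(A|W)=2^{h(A|W)/n}/(\pi e).$$

### B. Gaussian cognitive interference channel

We use the standard form of [1],
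$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$
where $a\in\mathbb C$, $b\ge0$, and $Z_1,Z_2$ are white noises of unit variance. The receivers do not cooperate, so we may take the noises to be independent.

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The input $X_1$ is a function of $(W_1,W_2)$, the input $X_2$ is a function of $W_2$, and $\mathbb E\|X_i\|^2\le nP_i$. Receiver $i$ must recover $W_i$ with vanishing average error probability. The capacity region $\boldsymbol C$ is the closure of the set of achievable rate pairs. It is convex by time sharing.

For $p\in[0,P_1]$ define
$$g_1=a\sqrt{P_2}+\sqrt{P_1-p},\qquad g_2=\sqrt{P_2}+b\sqrt{P_1-p},$$
$$T(p)=b^2p+g_2^2=b^2P_1+P_2+2b\sqrt{(P_1-p)P_2}.$$
The function $T$ is nonincreasing. Our $p$ is the quantity $\alpha P_1$ of [1].

### C. Known results

We use Fano's inequality, data processing, and the Gaussian maximum entropy bound $\mathsf N(A|W)\le\mathbb E\|A\|^2/n$. We also use the conditional entropy power inequality [17, Ch. 2]. It states that if $A$ has a conditional density given $W$ and finite second moment, and $Z$ is white noise of variance $\sigma^2$ independent of $(A,W)$, then
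$$\mathsf N(A+Z|W)\ge \mathsf N(A|W)+\sigma^2. \tag{1}$$
For the main theorem, (1) is needed only when $b<1$.

## III. Outer bound

The outer bounds of [3]–[5] can be written in one form. We include the proof, which follows Bergmans' converse for the broadcast channel [18].

Let $\beta=\min\{1,b\}$. Let $\mathcal O(p)$ be the rectangle
$$0\le R_1\le\mathcal C(p),\qquad 0\le R_2\le \mathcal C(T(p))-\mathcal C(\beta^2p), \tag{2}$$
and let $\mathcal O=\bigcup_{p\in[0,P_1]}\mathcal O(p)$.

**Theorem III.1. Outer bound.** *For all channel parameters, $\boldsymbol C\subseteq\mathcal O$.*

*Proof:* Given a code, put $\mu=\mathbb E[X_1|W_2]$, $V=X_1-\mu$ and $p_0=\mathbb E\|V\|^2/n$. Then $\mathbb E\|\mu\|^2\le n(P_1-p_0)$, and $V$ is orthogonal to every function of $W_2$. By the triangle inequality,
$$\tfrac1n\mathbb E\|Y_2\|^2=1+b^2p_0+\tfrac1n\mathbb E\|b\mu+X_2\|^2\le1+T(p_0).$$

Given $W_2$, the outputs are known translates of $V+Z_1$ and $bV+Z_2$. Define $p$ by $I(W_1;Y_1|W_2)=n\,\mathcal C(p)$. Then $1+p=\mathsf N(V+Z_1|W_2)$, so $0\le p\le p_0$ and $T(p_0)\le T(p)$. We claim that
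$$I(W_1;Y_2|W_2)\ge n\,\mathcal C(\beta^2p).$$
For $b\ge1$ this is data processing, since $V+Z_1$ is a degraded version of $bV+Z_2$. For $b<1$, the vector $bV+Z_2$ is distributed as $b(V+Z_1)$ plus independent white noise of variance $1-b^2$. Hence (1) gives $\mathsf N(bV+Z_2|W_2)\ge1+b^2p$, which is the claim.

By Fano's inequality, with $\epsilon_n\to0$,
$$R_1-\epsilon_n\le\tfrac1nI(W_1;Y_1|W_2)=\mathcal C(p),$$
$$R_2-\epsilon_n\le\tfrac1n\big[I(W_1,W_2;Y_2)-I(W_1;Y_2|W_2)\big]\le\mathcal C(T(p))-\mathcal C(\beta^2p).$$
Pass to a subsequence along which $p$ converges. Since $\mathcal O$ is compact, it also contains the closure of the achievable pairs. ∎

*Remark* III.2. For $b\ge1$, the bound in [1, Th. II.2] is the union over $p$ of the polygons
$$R_1\le\mathcal C(p),\qquad R_1+R_2\le\mathcal C(T(p)). \tag{3}$$
This union equals $\mathcal O$. Indeed, the polygon (3) contains $\mathcal O(p)$. Conversely, since $T$ is nonincreasing, a point of (3) lies in $\mathcal O(p')$, where $p'\le p$ is defined by $\mathcal C(p')=R_1$.

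## IV. Inner bound

### A. A single layer

A *layer* of power $v>0$ and rate $R$ has a codebook consisting of $M=\lceil2^{nR}\rceil$ independent Poisson point processes $\Phi_1,\dots,\Phi_M$ on $\mathbb C^n$. Each has constant intensity, normalized so that a ball of radius $\sqrt{nv}$ contains one point on average. A ball of radius $\sqrt{nt}$ then contains $(t/v)^n$ points on average.

Given a message $W$ and a *target* $S\in\mathbb C^n$, the encoder finds the point $U$ of $\Phi_W$ nearest to $S$ and outputs
$$V=U-S.$$
Given an estimate $\widehat U$, the decoder returns the point of $\bigcup_m\Phi_m$ nearest to $\widehat U$, together with its label $m$.

**Lemma IV.1. Coding lemma.** *Let $W$ and $S$ be functions of a random element $\Omega$ that is independent of the codebook.*

*(i) The vector $V$ is independent of $\Omega$, is isotropic, and has power $v$.*

*(ii) Let $\widehat U$ be a function of $(\Omega,V)$ such that $\widehat U-U$ has power $D$. If $2^RD<v$, the decoder returns $(U,W)$ with probability tending to one.*

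*Proof:* Given $\Omega$, the translate $\Phi_W-S$ is a Poisson process of the same intensity, and $V$ is its point nearest to the origin. So the conditional law of $V$ is isotropic and does not depend on $\Omega$. Moreover $\mathbb P[\|V\|^2>nt]=\exp(-(t/v)^n)$, which tends to $1$ for $t<v$ and to $0$ for $t>v$. This proves (i).

Now condition on $(\Omega,V)$, which fixes $U$ and $\widehat U$. The processes $\Phi_m$ with $m\ne W$ are unaffected. By the memoryless property, the remaining points of $\Phi_W$ form a Poisson process of the same intensity outside the ball of radius $\|V\|$ about $S$. Hence the expected number of points other than $U$ within distance $\sqrt{nt}$ of $\widehat U$ is at most $M(t/v)^n$. Choose $t>D$ with $2^Rt<v$. The error probability is at most
$$\mathbb P[\|\widehat U-U\|^2>nt]+M(t/v)^n\to0.\qquad∎$$

### B. Several layers

Encode finitely many layers in order, with independent codebooks, taking each target to be a fixed linear combination of the earlier layers. A layer of zero power is omitted. A layer of zero rate has only one message, which needs no decoding.

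To apply Lemma IV.1 to a layer $V$, let $\Omega$ consist of the messages, the channel noises and the codebooks of all the other layers. Earlier layers are functions of $\Omega$. Later layers and channel outputs are functions of $(\Omega,V)$.

By part (i), the layers and noises are mutually independent and isotropic. For two of them, $A$ and $B$, the conditional second moment of $\langle A,B\rangle$ given their norms is $\|A\|^2\|B\|^2/n$. Thus $\langle A,B\rangle/n\to0$ in probability. Consequently, *the power of a linear combination of layers and noises is computed as the variance of the same combination of uncorrelated scalars.*

This gives Costa's rate [8] in the form we need.

**Corollary IV.2. Dirty paper rate.** *Let $V$ be a layer of power $v$. Suppose a receiver observes $Y=K+gV+N$, where $g\ge0$, $K$ is a linear combination of earlier layers, and $N$ is the channel noise plus a linear combination of later layers. Let $N$ have power $\sigma^2$, and put $\theta=gv/(g^2v+\sigma^2)$. With target $S=\theta K$, the receiver can decode this layer at any rate below $\mathcal C(g^2v/\sigma^2)$.*

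*Proof:* Take $\widehat U=\theta Y$. Then $\widehat U-U=(\theta g-1)V+\theta N$ has power $v\sigma^2/(g^2v+\sigma^2)$. Apply Lemma IV.1(ii). ∎

Suppose the inputs are linear combinations of layers and have powers $P_1,P_2$. To meet the power constraints exactly, multiply all layer powers by $1-\epsilon$. For small $\epsilon$, the strict inequalities $2^RD<v$ persist. Let transmitter $i$ send zero whenever $\|X_i\|^2>nP_i$, an event of vanishing probability. Averaging over the codebooks then yields deterministic codes with vanishing error probability.

### C. The three-layer scheme

**Theorem IV.3. Inner bound.** *For all channel parameters and all $0\le q\le p\le P_1$, the region $\boldsymbol C$ contains the pair*
$$R_1=\mathcal C(p)-\mathcal C(q),\qquad R_2=\mathcal C(T(p))-\mathcal C(b^2p)+\mathcal C(b^2q). \tag{4}$$

*Proof:* Split $W_2$ into independent parts $W_2',W_2''$. Encode layers $V_0,V_1,V_2$ in this order, with powers $1,\ p-q,\ q$ and messages $W_2',\ W_1,\ W_2''$. Send
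$$X_2=\sqrt{P_2}\,V_0,\qquad X_1=\sqrt{P_1-p}\,V_0+V_1+V_2.$$
These inputs have powers $P_2$ and $P_1$, and $X_2$ depends only on $W_2'$. The outputs are
$$Y_1=g_1V_0+V_1+V_2+Z_1,\qquad Y_2=g_2V_0+bV_1+bV_2+Z_2.$$
Apply Corollary IV.2 to each layer as follows.

| Layer | Receiver | $K$ | $g$ | $\sigma^2$ | Rate |
|---|---|---|---|---|---|
| $V_0$ | 2 | $0$ | $g_2$ | $1+b^2p$ | $\mathcal C(T(p))-\mathcal C(b^2p)$ |
| $V_1$ | 1 | $g_1V_0$ | $1$ | $1+q$ | $\mathcal C(p)-\mathcal C(q)$ |
| $V_2$ | 2 | $g_2V_0+bV_1$ | $b$ | $1$ | $\mathcal C(b^2q)$ |

The second row gives $R_1$, and the other two rows add up to $R_2$. ∎

## V. Exact capacity results

For $b\le1$, taking $q=0$ in (4) gives the corner of (2). Hence $\boldsymbol C=\mathcal O$, which is the result of [3], [4]. The next two theorems recover the capacity regions of [1, Th. V.1 and Th. V.3] for $b>1$. They are not used in Section VI.

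**Theorem V.1. "Primary decodes cognitive" regime.** *If $b>1$ and*
$$(1+P_1)P_2|1-ab|^2\ge(b^2-1)(1+P_1+|a|^2P_2), \tag{5a}$$
$$P_2|1-ab|^2\ge(b^2-1)\big(1+|\sqrt{P_1}+a\sqrt{P_2}|^2\big), \tag{5b}$$
*then $\boldsymbol C=\mathcal O$.*

*Proof:* See Appendix A. ∎

**Theorem V.2. S-channel.** *Let $a=0$ and $b>1$. If $b^2\le1+P_2/(1+P_1)$, then $\boldsymbol C=\mathcal O$. If*
$$b\ge\sqrt{1+P_2+P_1P_2}+\sqrt{P_1P_2}, \tag{6}$$
*then $\boldsymbol C$ is the union over $s\in[0,P_1]$ of the rectangles*
$$0\le R_1\le\mathcal C(P_1)-\mathcal C(s),\qquad 0\le R_2\le\mathcal C\big((b\sqrt s+\sqrt{P_2})^2\big). \tag{7}$$

*Proof:* The first claim is Theorem V.1 with $a=0$. For the second, see Appendix B. ∎

The parametrization of [1] corresponds to $s=(1-\alpha)P_1/(1+\alpha P_1)$.

## VI. Capacity to within a constant gap

Define
$$q(p)=\begin{cases}0,& b\le1,\\[2pt] \Big(1-\dfrac1{b^2}\Big)\dfrac{p}{1+p},& b>1.\end{cases}$$

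**Theorem VI.1. Additive and multiplicative gap.** *Let $a\in\mathbb C$ and $b,P_1,P_2\ge0$ be arbitrary. For every $p\in[0,P_1]$ and every $(R_1,R_2)\in\mathcal O(p)$,*
$$\big([R_1-\mathcal C(q(p))]^+,\ R_2\big)\in\boldsymbol C\qquad\text{and}\qquad\big(R_1/2,\ R_2/2\big)\in\boldsymbol C.$$
*Moreover $\mathcal C(q(p))<1$. Thus $\mathcal O$ determines the capacity region to within one bit/s/Hz, that is, half a bit/s/Hz per real dimension, and to within a factor two.*

*Proof:* The number $q=q(p)$ satisfies $0\le q\le p$, $q<1$ and
$$(1+b^2q)(1+\beta^2p)=1+b^2p.$$
With this choice, the achievable pair (4) is
$$\big(\mathcal C(p)-\mathcal C(q),\ \ \mathcal C(T(p))-\mathcal C(\beta^2p)\big).$$
This is the corner of $\mathcal O(p)$ with its first coordinate reduced by $\mathcal C(q)<1$. The additive claim follows.

Every point of $\mathcal O$ satisfies $R_1\le\mathcal C(P_1)$ and $R_2\le\mathcal C(T(0))$. Taking $q=0$ and $p\in\{P_1,0\}$ in (4) shows that $(\mathcal C(P_1),0)$ and $(0,\mathcal C(T(0)))$ lie in $\boldsymbol C$. Equal time sharing between them gives the multiplicative claim, as in [1]. ∎

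*Remark* VI.2. For $b>1$, the proof in [1, eq. (37)] gives a finer statement than the one-bit gap. It achieves (3) with both bounds reduced by $\mathcal C(\Lambda/(1+\Lambda))$, where $\Lambda=p+|g_1|^2$. Theorem VI.1 implies this as well. By Remark III.2 and the monotonicity of $q(\cdot)$, any point of (3) becomes achievable when $R_1$ alone is reduced by $\mathcal C(q(p))$. Since $\Lambda\ge p$, we have $q(p)\le\Lambda/(1+\Lambda)$.

## VII. Conclusion and future work

The one-bit gap has a direct explanation. In "strong interference", treating the cognitive signal as noise costs the primary user $\mathcal C(b^2p)$, whereas the outer bound charges only $\mathcal C(p)$. A final dirty paper layer restores the difference exactly. That layer has power less than one, so it costs the cognitive user less than one bit.

The rates in (4) do not depend on $a$, while the exact results of Section V do. A natural next step is to combine the last layer with the successive decoder of Appendix A, to see how far the gap can be reduced.

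## Appendix A: Proof of Theorem V.1

We must achieve the corner of $\mathcal O(p)$. The case $p=0$ is covered by (4), so let $p>0$ and $\theta=p/(1+p)$. We use the signals of [1, Sec. IV-E], but avoid joint decoding by splitting a user in the manner of [19].

*Choice of the split.* Let
$$Q(s)=s(1+p)P_2|1-ab|^2-(b^2-1)(1+p+s|g_1|^2).$$
As a function of $x=\sqrt{P_1-p}$, the value $Q(1)$ is concave. This is because $1+p=1+P_1-x^2$, while $p+|g_1|^2$ is affine in $x$. Conditions (5a) and (5b) say that $Q(1)\ge0$ at $x=0$ and $x=\sqrt{P_1}$. Hence $Q(1)\ge0$ for every $p$. Since $Q(0)<0$, there is an $s\in(0,1]$ with $Q(s)=0$.

*Encoding.* Use layers $A,B,V$, in this order, with powers $1-s,\ s,\ p$. The first two carry parts of $W_2$ and have target zero. The third carries $W_1$ and has target $\theta g_1(A+B)$, so its codebook point is $U=V+\theta g_1(A+B)$. Send
$$X_2=\sqrt{P_2}\,(A+B),\qquad X_1=\sqrt{P_1-p}\,(A+B)+V.$$
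By Corollary IV.2, receiver 1 decodes $W_1$ at any rate below $\mathcal C(p)$.

*Decoding at receiver 2.* Receiver 2 recovers $A$, $U$ and $B$ in turn, using linear minimum mean square error estimates in Lemma IV.1(ii). To bound the probability of a first error, each estimate may be analyzed with the true values of the vectors decoded before it.

Put $L=1+b^2p+sg_2^2$. By Corollary IV.2, $A$ is decodable at any rate below $\mathcal C(T(p))-\log L$. After removing $A$, consider
$$U'=V+\theta g_1B,\qquad Y'=bV+g_2B+Z_2.$$
The vector $Y'$ has power $L$. The covariance determinant of the corresponding pair of scalars is
$$\Delta=ps|g_2-b\theta g_1|^2+p+s\theta^2|g_1|^2.$$
Using $p-\theta=p\theta=\theta^2(1+p)$ and $g_2-bg_1=\sqrt{P_2}(1-ab)$, we obtain
$$\Delta-\theta L=\theta^2Q(s)=0.$$
The error in estimating $U'$ from $Y'$ therefore has power $\Delta/L=\theta$. So $U$ is decodable at any rate below $\log(p/\theta)=\mathcal C(p)$.

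Finally, the map $(B,V,Z_2)\mapsto(B,U',Y')$ is triangular with unit diagonal, so the latter triple has covariance determinant $sp$. The error in estimating $B$ from $(U',Y')$ thus has power $sp/\Delta$. Hence $B$ is decodable at any rate below
$$\log(\Delta/p)=\log L-\mathcal C(p).$$
The rates of $A$ and $B$ add up to $\mathcal C(T(p))-\mathcal C(p)$, as required. ∎

## Appendix B: Proof of Theorem V.2

Condition (6) is equivalent to
$$b^2\ge1+P_2+2b\sqrt{P_1P_2}. \tag{8}$$

*Achievability.* This is superposition coding, as in [1], [6]. Use a layer $V$ of power $P_1-s$ for $W_1$, followed by a layer $B$ of power one for $W_2$, both with target zero. Send $X_1=V+\sqrt s\,B$ and $X_2=\sqrt{P_2}\,B$. Put $w=b\sqrt s+\sqrt{P_2}$.

Receiver 1 decodes $V$ at any rate below $\mathcal C(P_1)-\mathcal C(s)$. Receiver 2 can do the same, because (8) gives $b^2/(1+w^2)\ge1/(1+s)$. It then subtracts $bV$ and decodes $B$ at any rate below $\mathcal C(w^2)$.

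*Converse.* We give receiver 2 a less noisy copy of $Y_1$ with correlated noise. This combines the ideas of Sato's bound [20] and channel enhancement [21].

Given a code, define $s\in[0,P_1]$ by $\mathsf N(Y_1|W_1)=1+s$. Fano's inequality gives
$$R_1-\epsilon_n\le\tfrac1nI(W_1;Y_1)\le\mathcal C(P_1)-\mathcal C(s).$$

By (8) and $b>1$, we have $1+b\sqrt{P_1P_2}<b^2$. We may therefore take $u>b\sqrt s$ and $v>\sqrt{P_2}$, arbitrarily close to these values, with $1+uv\le b^2$. Put
$$\gamma=\frac u{u+v},\qquad L=1+(u+v)^2,\qquad G=bX_1+\gamma Z_2+Z_0,$$
where $Z_0$ is independent white noise of variance $\gamma(1-\gamma)L$.

The total noise in $G$ has variance $\kappa=uv+\gamma\le b^2$. Jointly with $W_1$, the vector $bY_1$ is thus distributed as $G$ plus independent white noise of variance $b^2-\kappa$. By (1),
$$\mathsf N(G|W_1)\le b^2(1+s)-(b^2-\kappa)\le u^2+\kappa=\gamma L.$$
Also $Y_2-G=X_2+(1-\gamma)Z_2-Z_0$, so
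$$\tfrac1n\mathbb E\|Y_2-G\|^2\le v^2+(1-\gamma)^2+\gamma(1-\gamma)L=(1-\gamma)L.$$
Consequently
$$\begin{aligned}
n(R_2-\epsilon_n)&\le I(W_2;G,Y_2|W_1)\\
&\le h(G|W_1)+h(Y_2-G)-h(Z_0)-h(Z_2)\\
&\le n\log\frac{\gamma L\cdot(1-\gamma)L}{\gamma(1-\gamma)L}=n\,\mathcal C\big((u+v)^2\big).
\end{aligned}$$
Let $u\downarrow b\sqrt s$ and $v\downarrow\sqrt{P_2}$. Then let $n\to\infty$ along a subsequence on which $s$ converges. This gives (7). ∎
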